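\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rot}{{\rm rot}\,}
\newcommand{\dv}{{\rm div}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bA}{{\bf A}}
\newcommand{\fin}{\hfill$\diamond$\vskip12pt}

\begin{document}
\title{Leray's Flux Problem for Steady Planar Asymmetric Fluids of Constant Density: Existence and Nonexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for the stationary micropolar fluid system with constant density in multiply connected planar domains, assuming only that the total flux vanishes. We show that solvability depends on the dynamic viscosity $\mu$, the microrotation viscosity $\mu_r$ and the angular viscosity $\mu_2$ (with unit microinertia). If $\mu_2\le\mu$, a weak solution exists in every bounded Lipschitz domain, for arbitrarily large fluxes and data in suitable Sobolev classes. If $\mu_r>\mu$ and $\mu_2$ is large enough, there are an annulus and smooth data of zero total flux for which no weak solution exists, symmetric or not. The first result rests on a sign relation between vorticity and microrotation in Leray's inviscid limit. The second combines a resonance of the radial problem with a proof that generic radial forces admit only radial solutions.
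\end{abstract}

\section{Introduction}
In Eringen's theory of micropolar, or asymmetric, fluids \cite{Eringen,Luk}, each particle carries its own angular velocity. For a steady plane flow of constant density, the velocity $\bu$, the pressure $p$ and the scalar microrotation $w$ satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{rcll}
-\mu_1\Delta\bu+(\bu\cdot\nabla)\bu+\nabla p&=&2\mu_r\rot w+\bff&\mbox{in }\Omega,\\
-\mu_2\Delta w+\bu\cdot\nabla w+4\mu_rw&=&2\mu_r\rot\bu+g&\mbox{in }\Omega,\\
\dv\bu&=&0&\mbox{in }\Omega,\\
{[\bu,w]}&=&[\bu_0,w_0]&\mbox{on }\Gamma=\partial\Omega.
\end{array}\right.
\end{equation}
Here $\mu,\mu_r,\mu_2$ are positive constants, $\mu_1=\mu+\mu_r$, $\rot\bu=\partial_1u_2-\partial_2u_1$ and $\rot w=[\partial_2w,-\partial_1w]$. The density and the microinertia $j$ have been scaled to one. For general $j$, read $\mu_2/j$ for $\mu_2$ throughout. If $\Gamma_0,\dots,\Gamma_N$ are the components of $\Gamma$, incompressibility requires
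\begin{equation}\label{flux}
\sum_{i=0}^NF_i=0,\qquad F_i=\int_{\Gamma_i}\bu_0\cdot\bn\,d\Gamma .
\end{equation}
Leray's flux problem asks whether (\ref{flux}) is also sufficient for solvability.

For the Navier-Stokes equations, Leray \cite{Leray} proved existence when every $F_i$ vanishes. The general planar case was solved by Korobkov, Pileckas and Russo \cite{KPR}, and Zhang \cite{Zhang} has recently treated Lipschitz domains and rough data. For slip boundary conditions, Galdi and Yamamoto \cite{GY} obtained existence when the friction is large enough. They also record an example, due to Korobkov and Ren, of an unbounded line of solutions in an annulus when it is not.

For micropolar fluids, the existence proofs that we know use either smallness or the Leray-Hopf extension of the boundary velocity; see \cite{Luk,LRS} for constant density and \cite{Silva,MOV} for variable density. Our starting point is the paper of Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV}, whose boundary control problem is posed under the flux condition (\ref{flux}) alone. The extension in \cite[Lemma 2]{MOV}, however, is not available in general unless all the $F_i$ vanish \cite{Takeshita,Galdi}. The method of \cite{KPR} does not apply directly either. It uses that the total head $p+|\bu|^2/2$ is a subsolution of an elliptic equation. For (\ref{sys}) that equation contains the term $\mu_r\bu\cdot\rot w$, which has no sign and is as large as the dissipation.

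We prove that the answer to Leray's problem for (\ref{sys}) depends on the fluid.
\begin{enumerate}
\item If $\mu_2\le\mu$, then (\ref{flux}) is sufficient for solvability in every bounded Lipschitz domain, for every $\mu_r$ and all $\bu_0\in{\bf H}^{1/2}$, $w_0\in H^{1/2}\cap L^\infty$, $\bff\in{\bf H}^1$, $g\in L^2$ (Theorem \ref{T1}). The borderline case $\mu_2=\mu$ is Ahmadi's relation \cite{Ahmadi}, which is common in applications.
\item If $\mu_r>\mu$ and $\mu_2$ is large enough, then (\ref{flux}) is not sufficient. In a suitable annulus, with $\bu_0=-qx/|x|^2$ for a suitable $q>0$ and $w_0=0$, there are arbitrarily small smooth $\bff,g$ for which (\ref{sys}) has no weak solution (Theorem \ref{T3}).
\end{enumerate}
Thus the theorem of \cite{KPR} can fail for an isotropic viscous fluid with constant coefficients and Dirichlet data. What fails is existence itself, and not only the a priori estimate.

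The first proof follows Leray's contradiction argument. We split the vorticity into two parts which solve a cooperative system exactly when $\mu_2\le\mu$; a combination of this type was used by Dong and Zhang \cite{DZ} for the evolution problem with $\mu_2=0$. A local estimate independent of the drift (Lemma \ref{L2}) then shows that the two parts have the same sign in the limit. This restores enough positivity to use level sets of the total head, an idea taken from \cite{KPR}. For the second result we find a resonance of the radial problem, which gives a line of solutions as in the example of Korobkov and Ren. We then exclude all nonradial solutions for generic radial forces (Theorem \ref{T2}). Genericity in the force goes back to Foias and Temam \cite{FT}, but radial perturbations do not give transversality directly. We differentiate the obstruction repeatedly, in the spirit of the bracket arguments of geometric control \cite{AS}.

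Section 2 fixes the notation and the weak formulation. Section 3 contains the existence theorem and a consequence for boundary control. Section 4 contains the nonexistence theorem.

\section{Statement of the Problem}
\subsection{Function Spaces}
Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. We denote by $K_0,\dots,K_N$ the components of $\mathbb R^2\setminus\Omega$, with $K_0$ unbounded and $\partial K_i=\Gamma_i$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $\bv^\perp=[-v_2,v_1]$ and $\nabla^\perp\psi=(\nabla\psi)^\perp$, and we set
$$
{\bf V}=\{\bv\in{\bf H}^1_0(\Omega):\dv\bv=0\},\qquad \mathbb H={\bf V}\times H^1_0(\Omega).
$$
Each $\bv\in{\bf V}$, extended by zero, equals $\nabla^\perp\psi$ for a unique $\psi\in H^2(\mathbb R^2)$. This stream function vanishes on $K_0$, is constant on each $K_i$, and satisfies $\Delta\psi=\rot\bv$.

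\subsection{Definition of Weak Solution}
We use the identity $(\bu\cdot\nabla)\bu=\nabla|\bu|^2/2+(\rot\bu)\bu^\perp$.
\begin{definition}
A weak solution of (\ref{sys}) is a pair $[\bu,w]\in{\bf H}^1(\Omega)\times H^1(\Omega)$ with $\dv\bu=0$ and trace $[\bu_0,w_0]$ such that, for all $[\bv,z]\in\mathbb H$,
\begin{equation}\label{weak}
\left\{\begin{array}{rcl}
(\mu_1\rot\bu-2\mu_rw,\rot\bv)+((\rot\bu)\bu^\perp,\bv)&=&(\bff,\bv),\\
\mu_2(\nabla w,\nabla z)+(\bu\cdot\nabla w,z)+2\mu_r(2w-\rot\bu,z)&=&(g,z).
\end{array}\right.
\end{equation}
\end{definition}
The linear part of (\ref{weak}) has the quadratic form
$$
\mathcal D[\bu,w]=\mu\|\rot\bu\|^2+\mu_r\|\rot\bu-2w\|^2+\mu_2\|\nabla w\|^2,
$$
which is coercive on $\mathbb H$. The convective terms take values in $L^{3/2}$, which embeds compactly in $\mathbb H'$. A weak solution has a pressure in $L^2(\Omega)$. By the usual elliptic bootstrap it is smooth in $\Omega$ if $\bff,g$ are smooth, and smooth in $\overline\Omega$ if the domain and all the data are.

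\section{Existence of Weak Solutions}
\subsection{Linear Estimates}
Let $\nu>0$, and let $\bU\in{\bf H}^1(\Omega)$ be solenoidal and smooth in $\Omega$. We consider solutions $a\in C^\infty(\Omega)$ of
\begin{equation}\label{drift}
-\nu\Delta a+\bU\cdot\nabla a=F,\qquad\|F\|\le\Lambda,
\end{equation}
where $\Lambda\ge2$. No constant in this subsection depends on $\bU$. Put $\varpi(\rho)=(\log(1/\rho))^{-1/2}$. The first lemma is classical (cf. \cite{Stamp,SSSZ}).

\begin{lemma}\label{L1}
There is $C=C(\nu,\Omega)$ with the following properties.

(i) On each disc $B_\rho\Subset\Omega$ one has $\sup_{B_\rho}(\pm a)\le\max_{\partial B_\rho}(\pm a)+C\Lambda\rho$.

(ii) If $\rho<1$ and $B_{\sqrt\rho}\Subset\Omega$, then ${\rm osc}_{B_\rho}a\le C(\Lambda+\|\nabla a\|_{L^2(B_{\sqrt\rho})})\varpi(\rho)$.

(iii) If $a\in H^1(\Omega)$ and $|a|\le m$ on $\Gamma$, then $|a(x)|\le m+C(\Lambda+\|\nabla a\|)\varpi(\dist(x,\Gamma))$ in a fixed neighborhood of $\Gamma$.
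\end{lemma}
\textit{Proof.} Test (\ref{drift}) on $B_\rho$ with $(a-k)_+$, where $k\ge\max_{\partial B_\rho}a$. The drift term vanishes, and Stampacchia's iteration gives (i). In polar coordinates one finds $s\in(\rho,\sqrt\rho)$ with $\int_{\partial B_s}|\nabla a|\le C\varpi(\rho)\|\nabla a\|_{L^2(B_{\sqrt\rho})}$, so (i) on $B_s$ gives (ii). For (iii), apply both steps to $(\pm a-m)_+$, extended by zero, on discs centered at a point of $\Gamma$. This function vanishes on an arc of each small circle. \fin

The next lemma bounds $a$ in any region cut off from $\Gamma$ by an approximate first integral $h$ of the drift.

\begin{lemma}\label{L2}
Let $a$ satisfy (\ref{drift}) and $\|a\|\le\Lambda$. Let $\tau\in\mathbb R$, and let $h\in H^1(\Omega)\cap C(\Omega)$ satisfy
$$
\bU\cdot\nabla h=\dv{\bf E}+e,\qquad\|\nabla h\|+\|{\bf E}\|+\|e\|_{L^1}\le\Lambda .
$$
Suppose that, whenever $h(x)\ge\tau$, one has $\dist(x,\Gamma)\ge2/\Lambda$ and $|h(x)-h(x')|\le\Lambda\varpi(|x-x'|)$ for $|x-x'|\le1/\Lambda$. Then, for $0<\delta\le1$,
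$$
\sup_{\{h\ge\tau+\delta\}}|a|+\int_{\{h\ge\tau+\delta\}}|\nabla a|^2\le C(\nu,\Omega,\Lambda,\delta).
$$
\end{lemma}
\textit{Proof.} For $s\ge\tau$ the number $M(s)=\max\{1,\sup_{\{h\ge s\}}|a|\}$ is finite. Let $0<t\le1$. Choose a smooth $\chi$, increasing from $0$ to $1$ on $[s,s+t]$ and constant on either side, with $|\chi'|^2+|\chi''|\le C/t^2$. Testing (\ref{drift}) with $a\chi(h)^2$ gives
$$
\nu\int\chi^2|\nabla a|^2=\int Fa\chi^2-2\int a\chi\chi'\,\nabla a\cdot(\nu\nabla h+{\bf E})+\int a^2\big(\chi\chi'e-(\chi\chi')'\,{\bf E}\cdot\nabla h\big).
$$
By Young's inequality,
\begin{equation}\label{cacc}
\int_{\{h\ge s+t\}}|\nabla a|^2\le CM(s)^2/t^2 .
\end{equation}
Let $h(x)\ge s+2t$ and $\ell=\exp(-\Lambda^2/t^2)$, so that $B_\ell(x)\subset\{h\ge s+t\}$. By Lemma \ref{L1}(i), for $\rho<\ell$,
$$
(|a(x)|-C)_+^2\le\max_{\partial B_\rho(x)}a^2\le\frac1{2\pi\rho}\int_{\partial B_\rho(x)}a^2+2\int_{\partial B_\rho(x)}|a||\nabla a| .
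$$
Average over $\rho\in(\ell/2,\ell)$, and use $\|a\|\le\Lambda$ and (\ref{cacc}). The average is at most $C\ell^{-2}+CM(s)/(t\ell)$. Therefore
$$
\log M(s+2t)\le Ct^{-2}+\tfrac12\log M(s).
$$
Take $t_n=\delta/(8(n+1)^2)$, $s_0=\tau+\delta/2$ and $s_{n+1}=s_n-2t_n>\tau$. Iterating,
$$
\log M(s_0)\le C\sum_{i<n}2^{-i}t_i^{-2}+2^{-n}\log M(\tau).
$$
Letting $n\to\infty$ bounds $M(s_0)$, and (\ref{cacc}) completes the proof. \fin

\subsection{Limit Problem}\label{limit}
In this subsection we assume $\mu_2\le\mu$, and we measure the data by
$$
\Theta=\|\bu_0\|_{{\bf H}^{1/2}(\Gamma)}+\|w_0\|_{H^{1/2}(\Gamma)}+\|w_0\|_{L^\infty(\Gamma)}+\|\bff\|_{{\bf H}^1}+\|g\|.
$$
Suppose that there is a sequence of weak solutions, with $\Theta$ bounded and $\bff,g$ smooth, whose $H^1$ norms $1/\ep$ tend to infinity. Lemmas \ref{L3} and \ref{L5} below will contradict each other, so that no such sequence exists.

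We index the sequence by $\ep$ and write the solutions as $\ep^{-1}[\bv_\ep,w_\ep]$, with velocities $\bU_\ep=\bv_\ep/\ep$. Extend $\bff_\ep$ boundedly to ${\bf H}^1(\mathbb R^2)$. Let $\bA_\ep,W_\ep$ be extensions of the boundary data, bounded in $H^1$, with $\dv\bA_\ep=0$. Write $\bv_\ep-\ep\bA_\ep=\nabla^\perp\psi_\ep$ and
$$
\omega_\ep=\rot\bv_\ep,\qquad Z_\ep=\mu_1\omega_\ep-2\mu_rw_\ep .
$$
Along a subsequence, $\bv_\ep,w_\ep,\bA_\ep,W_\ep$ converge weakly in $H^1$ and strongly in every $L^p$ with $p<\infty$, and $\psi_\ep$ converges uniformly. Limits are denoted by dropping $\ep$. If $\Phi_\ep$ is $\ep^2$ times the total head, the equations read
\begin{eqnarray}
\nabla\Phi_\ep+\omega_\ep\bv_\ep^\perp&=&\ep\nabla^\perp Z_\ep+\ep^2\bff_\ep,\label{mom}\\
-\mu_2\Delta w_\ep+\bU_\ep\cdot\nabla w_\ep&=&2\mu_r(\omega_\ep-2w_\ep)+\ep g_\ep.\label{spin}
\end{eqnarray}
In the limit, $[\bv,w]\in\mathbb H$ and
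\begin{equation}\label{euler}
\dv(\omega\bv)=0,\qquad\bv\cdot\nabla w=0\quad\mbox{in }\Omega .
\end{equation}
By Hardy's inequality, $|\omega||\bv|/\dist(\cdot,\Gamma)$ is integrable. A cutoff near $\Gamma$ then shows that $\dv(\omega\bv)=0$ in all of $\mathbb R^2$. Hence there is $\Phi\in W^{1,3/2}_{\rm loc}(\mathbb R^2)$ with
\begin{equation}\label{bern}
\nabla\Phi=-\omega\bv^\perp=\omega\nabla\psi .
\end{equation}
It takes a constant value $\Phi^i$ on each $K_i$ (cf. \cite{Amick}). After adding constants, $\Phi_\ep\to\Phi$ as distributions in $\Omega$.

Let $\zeta_\ep$ be smooth in $\mathbb R^2$ and locally constant near $\Gamma$, with $0\le\zeta_\ep\le1$. Suppose that $\Phi_\ep\nabla\zeta_\ep$ is a gradient. Test (\ref{mom}) with $\ep^{-1}\zeta_\ep\nabla^\perp\psi_\ep$. The term containing $\Phi_\ep$ vanishes, and $\bv_\ep^\perp\cdot\nabla^\perp\psi_\ep=-\ep\bv_\ep^\perp\cdot\bA_\ep$. We obtain
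\begin{equation}\label{loc}
\int_\Omega\zeta_\ep Z_\ep\omega_\ep+\int_\Omega Z_\ep\nabla\zeta_\ep\cdot\nabla\psi_\ep=\int_\Omega\zeta_\ep\omega_\ep\bv_\ep^\perp\cdot\bA_\ep+O(\ep).
\end{equation}

\begin{lemma}\label{L3}
The constants $\Phi^i$ are not all equal.
\end{lemma}
\textit{Proof.} Let $F_i$ be the fluxes of $\bA$. With $\zeta_\ep=1$, (\ref{loc}) gives $(Z_\ep,\omega_\ep)\to-\int_\Omega\nabla\Phi\cdot\bA=-\sum\Phi^iF_i$. Next test (\ref{spin}) with $w_\ep-\ep W_\ep$. The convective term equals $-\int W_\ep\bv_\ep\cdot\nabla(w_\ep-\ep W_\ep)$, which tends to zero by (\ref{euler}). Adding the two relations,
$$
\mathcal D[\bv_\ep,w_\ep]\to-\sum\Phi^iF_i .
$$
This limit is positive, because $[\bv_\ep,w_\ep]$ has norm one and its distance to $\mathbb H$ is $O(\ep)$. Since $\sum F_i=0$, the lemma follows. \fin

We now split the vorticity. Put
$$
\kappa=\frac{2\mu_r}{\mu_1-\mu_2},\qquad b_\ep=\kappa w_\ep,\qquad a_\ep=\omega_\ep-b_\ep,\qquad\alpha=2\mu_r\kappa,\qquad\beta=2\mu_r(2-\kappa).
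$$
The hypothesis $\mu_2\le\mu$ says exactly that $\alpha>0$ and $\beta\ge0$. We have $Z_\ep=\mu_1a_\ep+\mu_2b_\ep$. Define the currents ${\bf j}_a=a_\ep\bU_\ep-\mu_1\nabla a_\ep$ and ${\bf j}_b=b_\ep\bU_\ep-\mu_2\nabla b_\ep$. Then (\ref{mom})-(\ref{spin}) become
\begin{equation}\label{curr}
({\bf j}_a+{\bf j}_b)^\perp=\ep\bff_\ep-\ep^{-1}\nabla\Phi_\ep,\qquad\dv{\bf j}_b=\alpha a_\ep-\beta b_\ep+\kappa\ep g_\ep .
\end{equation}
In particular $\dv({\bf j}_a+{\bf j}_b)=\ep\,\rot\bff_\ep$. Thus both $a_\ep$ and $w_\ep$ solve equations of the form (\ref{drift}), with $\Lambda$ independent of $\ep$. By Lemma \ref{L1}, $w_\ep\to w$ uniformly in $\Omega$, and $w\in C(\overline\Omega)$ vanishes on $\Gamma$.

\begin{lemma}\label{L4}
We have $ab\ge0$ a.e. in $\Omega$. Consequently $Z\omega\ge\mu_2\omega^2$ a.e.
\end{lemma}
\textit{Proof.} The second assertion follows from the first, since $Z\omega-\mu_2\omega^2=(\mu_1-\mu_2)a(a+b)$. We prove that $a\ge0$ in $O=\{b>0\}$. The set $\{b<0\}$ is treated in the same way.

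\emph{Step 1: compactness.} By (\ref{spin}) and Lemma \ref{L1}, Lemma \ref{L2} applies to $a_\ep$ with $h=w_\ep$ and any $\tau>0$, once $\ep$ is small. So $a_\ep$ is bounded in $L^\infty_{\rm loc}(O)\cap H^1_{\rm loc}(O)$. By Lemma \ref{L1}(ii), $a_\ep\to a$ locally uniformly in $O$.

\emph{Step 2: the map $T=[a,b]$ sends $O$ to a null set.} Almost everywhere on $\{\bv\ne0\}$, both $\nabla a$ and $\nabla b$ are orthogonal to $\bv$, by (\ref{euler}). Almost everywhere on $\{\bv=0\}$ we have $\omega=0$, and hence $\nabla a+\nabla b=0$. Thus $\det\nabla T=0$ a.e. in $O$. Up to a null set $E$, the set $O$ is a countable union of sets on which $T$ is Lipschitz. Their images are null by the area formula.

For $T(E)$ we use the standard argument for monotone maps (cf. \cite{MM}). Lemma \ref{L1}(i) passes to the limit, and it gives
$$
({\rm diam}\,T(B_\rho))^2\le C\int_{B_{2\rho}}(1+|\nabla T|^2)\quad\mbox{if }B_{2\rho}\Subset O .
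$$
A Whitney covering yields $|T(O')|\le C\int_{O'}(1+|\nabla T|^2)$ for every open $O'\Subset O$. Hence $|T(E)|=0$.

\emph{Step 3: balance of currents.} Suppose that $a<0$ somewhere in $O$. Then there are a disc $B$ and $c>0$ with $a_\ep\le-c$ and $b_\ep\ge c$ on $B$ for small $\ep$. By Step 2 we can choose arbitrarily small $s,t\in(0,c/2)$ with $[-s,t]\notin T(O)$. The set $\{b\ge t/2\}$ is compact in $O$. So, for small $\ep$, the map $[a_\ep,b_\ep]$ omits a fixed neighborhood of $[-s,t]$. In this neighborhood choose $[-s_\ep,t_\ep]\to[-s,t]$ such that $-s_\ep$ and $t_\ep$ are regular values of $a_\ep$ and $b_\ep$ respectively.

Let $R_\ep\Subset\Omega$ be the component of $\{a_\ep<-s_\ep,\ b_\ep>t_\ep\}$ containing $B$. The two level sets do not meet. Hence $\partial R_\ep$ consists of finitely many disjoint smooth Jordan curves $\gamma$, each contained in one of them. Let $\bn$ be the outer normal of $R_\ep$. If $b_\ep=t_\ep$ on $\gamma$, then $\partial_{\bn}b_\ep\le0$, and
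$$
\int_\gamma{\bf j}_b\cdot\bn\ge t_\ep\int_\gamma\bU_\ep\cdot\bn .
$$
If $a_\ep=-s_\ep$ on $\gamma$, then $\partial_{\bn}a_\ep\ge0$. Since $\gamma$ is closed and $\Phi_\ep$ is single valued, (\ref{curr}) gives
$$
\int_\gamma{\bf j}_b\cdot\bn=\ep\int_\gamma\bff_\ep\cdot\bn^\perp-\int_\gamma{\bf j}_a\cdot\bn\ge\ep\int_\gamma\bff_\ep\cdot\bn^\perp+s_\ep\int_\gamma\bU_\ep\cdot\bn .
$$
As $R_\ep$ is connected, the curves $\gamma$ bound pairwise disjoint components of its complement. Therefore
$$
\sum_\gamma\Big|\int_\gamma\bU_\ep\cdot\bn\Big|\le\sum_i\Big|\int_{\Gamma_i}\bA_\ep\cdot\bn\Big|\le C,\qquad\sum_\gamma\Big|\int_\gamma\bff_\ep\cdot\bn^\perp\Big|\le C\|\bff_\ep\|_{{\bf H}^1(\mathbb R^2)}\le C,
$$
by the theorems of Gauss and Stokes. Integrating the second equation of (\ref{curr}) over $R_\ep$, we find
$$
-C(s_\ep+t_\ep+\ep)\le\int_{R_\ep}(\alpha a_\ep-\beta b_\ep)\le-\alpha c|B| .
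$$
Here $C$ does not depend on $s,t$, so this is impossible for small $s,t,\ep$. \fin

\begin{lemma}\label{L5}
The constants $\Phi^i$ are all equal.
\end{lemma}
\textit{Proof.} Suppose not, and let $M=\max\Phi^i$. Take $\delta>0$ so small that each $\Phi^i$ either equals $M$ or is at most $M-3\delta$. Let $G$ be smooth, with $G=0$ on $(-\infty,M-2\delta]$, $G=1$ on $[M-\delta,\infty)$ and $0\le G'\le2/\delta$.

\emph{Step 1: separating streamlines.} Let $\Sigma$ be the finite set of the values of $\psi$ on the $K_i$. The functions $\psi_\ep$ are uniformly H\"older continuous, and
\begin{equation}\label{first}
\bU_\ep\cdot\nabla\psi_\ep=\bA_\ep\cdot\nabla\psi_\ep
\end{equation}
is bounded in $L^1$. So Lemma \ref{L2} applies with $h=\dist(\psi_\ep,\Sigma)$. Together with Lemma \ref{L1}(ii), it shows that $\omega$ is continuous on $\{\psi\notin\Sigma\}$. On this open set, $\psi\in W^{2,4}_{\rm loc}$ and $\Phi\in C^1$. The critical values of a $W^{2,4}_{\rm loc}$ function of two variables form a null set \cite{dP}. Hence, for almost every small $\eta>0$, the set $\{\dist(\psi,\Sigma)=\eta\}$ is a finite disjoint union of regular $C^1$ Jordan curves. By (\ref{bern}), $\Phi$ is constant on each of them.

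Let $D$ be the union of those components of $\{x\in\mathbb R^2:\dist(\psi(x),\Sigma)<\eta\}$ which contain some $K_i$. Its complement is a compact subset of $\Omega$. Let $Q$ be the union of those components of $\mathbb R^2\setminus D$ which have at least two boundary curves. Each remaining component is a topological disc adjacent to a single component of $D$.

Fix a component $D'$ of $D$. Each component of $\mathbb R^2\setminus D'$ is bounded by one curve. So $\Phi|_{D'}$ extends by constants to a function $\Phi'\in W^{1,1}_{\rm loc}(\mathbb R^2)$, and
$$
\|\nabla\Phi'\|_{L^1}\le\int_{\{0<\dist(\psi,\Sigma)<\eta\}}|\omega||\nabla\psi|\to0\quad\mbox{as }\eta\to0 .
$$
By Poincar\'e's inequality, the values of $\Phi'$ on the sets $K_i$ differ by $o(1)$. If $\gamma\subset\partial D'\cap\partial Q$, the side of $\gamma$ opposite to $D'$ contains another component of $D$, and hence some $K_i$. Thus $\Phi|_\gamma$ is one of these values. We fix $\eta$ so small that, for each $D'$,
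\begin{equation}\label{close}
\mbox{the numbers }\Phi^i\ (K_i\subset D')\mbox{ and }\Phi|_\gamma\ (\gamma\subset\partial D'\cap\partial Q)\mbox{ differ by less than }\delta/2 .
\end{equation}
In particular, $G$ has the same constant value $G_{D'}\in\{0,1\}$ near all these numbers.

\emph{Step 2: convergence near $Q$.} Let $h=\min\{\dist(\psi_\ep,\Sigma),\eta/2\}$ in $D$ and $h=\eta/2$ outside $D$. For small $\ep$, $h=\eta/2$ on a fixed neighborhood of $\mathbb R^2\setminus D$, and Lemma \ref{L2} applies by (\ref{first}). So, near $Q$, the functions $\omega_\ep$ and $Z_\ep$ are bounded in $H^1$ and converge uniformly. By (\ref{mom}), $\Phi_\ep\to\Phi$ in $H^1$ there. Also $\Delta\Phi_\ep=\dv(\ep^2\bff_\ep-\omega_\ep\bv_\ep^\perp)$ is the divergence of a field bounded in $L^4$. Hence $\Phi_\ep$ is bounded in $W^{1,4}$ near $Q$, and converges uniformly there.

\emph{Step 3: the energy inequality.} Define $\zeta_\ep=G(\Phi_\ep)$ on $Q$, and $\zeta_\ep=G_{D'}$ on each $D'$ and on the discs adjacent to it. For small $\ep$ this function is smooth, by (\ref{close}). The same construction, with $G$ replaced by a primitive of $sG'(s)$, shows that $\Phi_\ep\nabla\zeta_\ep$ is a gradient. So (\ref{loc}) holds. Moreover $\zeta_\ep\to\zeta$ uniformly and in $H^1(\Omega)$, where $\zeta=G(\Phi)$ on $Q$ and $\zeta=G(\Phi^i)$ on $K_i$.

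By weak lower semicontinuity and Lemma \ref{L4}, the lower limit of the first term in (\ref{loc}) is at least $\int\zeta Z\omega\ge0$. By (\ref{bern}) and Lemma \ref{L4}, the second term tends to
$$
\int_QG'(\Phi)Z\omega|\nabla\psi|^2\ge\mu_2\int_QG'(\Phi)|\nabla\Phi|^2\ge\frac{\mu_2\delta}2\|\nabla\zeta\|^2 .
$$
Let $E_\delta=\Omega\cap\{M-2\delta\le\Phi\le M-\delta\}$. Since $\zeta(\Phi-M)=0$ on $\Gamma$, the right side of (\ref{loc}) tends to
$$
-\int_\Omega\zeta\nabla\Phi\cdot\bA=\int_\Omega(\Phi-M)\bA\cdot\nabla\zeta\le2\delta\|\bA\|_{L^2(E_\delta)}\|\nabla\zeta\| .
$$
Thus $\|\nabla\zeta\|\le4\mu_2^{-1}\|\bA\|_{L^2(E_\delta)}\to0$ as $\delta\to0$. But $\zeta$ equals $1$ on one of the sets $K_i$ and $0$ on another, which contradicts Poincar\'e's inequality. \fin

\subsection{Weak Solutions}
\begin{theorem}\label{T1}
Let $0<\mu_2\le\mu$ and $\mu_r>0$, and let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\bu_0\in{\bf H}^{1/2}(\Gamma)$ satisfy (\ref{flux}), and let $w_0\in H^{1/2}(\Gamma)\cap L^\infty(\Gamma)$, $\bff\in{\bf H}^1(\Omega)$, $g\in L^2(\Omega)$. Then (\ref{sys}) has a weak solution with
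\begin{equation}\label{bound}
\|\bu\|_{{\bf H}^1}+\|w\|_{H^1}\le C,
\end{equation}
where $C$ depends only on $\Omega$, the viscosities and an upper bound for $\Theta$. If $\bff$ and $g$ are smooth, every weak solution satisfies (\ref{bound}).
\end{theorem}
\textit{Proof.} The last assertion follows from Lemmas \ref{L3} and \ref{L5}. Let $\bff,g$ be smooth, and multiply all the data by $\lambda\in[0,1]$. After subtracting $\lambda$ times a fixed extension of the boundary values, (\ref{weak}) becomes $X=\mathcal T(\lambda,X)$ in $\mathbb H$, with $\mathcal T$ compact. Its solutions are bounded uniformly in $\lambda$. For $s\in[0,1]$, the equation $X=s\mathcal T(0,X)$ implies $\mathcal D[X]=0$, that is, $X=0$. So the Leray-Schauder degree on a large ball is one, and there is a solution for $\lambda=1$. For general $\bff,g$, approximate them by smooth functions and pass to the weak limit using (\ref{bound}). \fin

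\begin{corol}
Let $\Omega$ and the viscosities be as in Theorem \ref{T1}, and let $\bff,g$ be smooth in $\overline\Omega$. Let $\mathcal U\subset{\bf H}^{1/2}(\Gamma)\times H^{1/2}(\Gamma)$ be a nonempty bounded closed convex set of controls $[\bu_0,w_0]$ satisfying (\ref{flux}), with $w_0$ bounded in $L^\infty(\Gamma)$. Then every weakly lower semicontinuous functional $J:{\bf H}^1(\Omega)\times H^1(\Omega)\to\mathbb R$ attains its minimum over the weak solutions with trace in $\mathcal U$.
\end{corol}
\textit{Proof.} These solutions form a nonempty bounded set by Theorem \ref{T1}. The set is weakly sequentially closed, and hence weakly sequentially compact. \fin

\section{Nonexistence of Weak Solutions}
From now on $[r,\theta]$ are polar coordinates, $q\in\mathbb R$, and
\begin{equation}\label{ann}
\Omega=\{r_1<r<r_2\},\quad r_1>0,\qquad\bu_0=-qx/|x|^2,\qquad w_0=0 .
\end{equation}
The field $\bu_0$ is solenoidal and irrotational in $\Omega$, and it satisfies (\ref{flux}). We write $\bu=\bu_0+\nabla^\perp\psi$ and $\omega=\Delta\psi$, and we regard the elements of $\mathbb H$ as pairs $X=[\psi,w]$. Then (\ref{weak}) reads $\mathcal F(X)=y$, with $y=[\bff,g]$. The map $\mathcal F:\mathbb H\to\mathbb H'$ is a quadratic polynomial which commutes with rotations, and $\mathcal F(0)=0$. Each $\mathcal F'(X)$ is the sum of a coercive operator and a compact one.

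Let $\mathbb H_{\rm rad}\subset\mathbb H$ and $Y\subset\mathbb H'$ be the subspaces of rotation invariant elements, which we call radial. Averaging in $\theta$ identifies $Y$ with $\mathbb H_{\rm rad}'$. Let $Y_\infty$ be the Fr\'echet space of data $[f(r){\bf e}_\theta,g(r)]$ with $f,g\in C^\infty[r_1,r_2]$. It is dense in $Y$, and so is its subspace of polynomial $f,g$. For radial $X$ the quadratic terms of $\mathcal F$ vanish, since $\omega\nabla\psi$ is a gradient and $\nabla^\perp\psi\cdot\nabla w=0$. Thus
\begin{equation}\label{lin}
\mathcal F(X)=\mathcal F'(0)X\quad\mbox{for }X\in\mathbb H_{\rm rad}.
\end{equation}

\subsection{Radial Problem}
\begin{lemma}\label{L6}
Let $\mu_r>\mu$, and choose $q$ with
\begin{equation}\label{q}
4\mu<q<\min\{6\mu,2\mu_1\}.
\end{equation}
There is $\mu_2^*=\mu_2^*(\mu,\mu_r,q)$ such that, for each $\mu_2\ge\mu_2^*$ and suitable $r_1<r_2$, the operator $\mathcal F'(0):\mathbb H_{\rm rad}\to Y$ has a nontrivial kernel.
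\end{lemma}
\textit{Proof.} The homogeneous radial equations are
$$
(\mu_1\omega-2\mu_rw)'+q\omega/r=0,\qquad\mu_2\Delta w+qw'/r=2\mu_r(2w-\omega).
$$
Put $s=r\sqrt{4\mu_r/\mu_2}$, $D=s\,d/ds$, $\chi=2w$, and
$$
k=q/\mu_1,\qquad m=\mu_r/\mu_1,\qquad\lambda=q/\mu_2,\qquad\sigma=2-k .
$$
Condition (\ref{q}) says that $\sigma>0$ and $4(1-m)<k<6(1-m)$. We need a nonzero solution of
\begin{eqnarray}
&&(D+k)\omega=mD\chi,\qquad(D+\lambda)D\chi=s^2(\chi-\omega),\label{ode}\\
&&\chi(s_1)=\chi(s_2)=0,\qquad\int_{s_1}^{s_2}\omega s\,ds=0.\label{bc}
\end{eqnarray}
The last condition makes the swirl velocity $r^{-1}\int_{r_1}^r\omega r\,dr$ vanish on both circles.

First let $\lambda=0$. The system for $[\omega,\chi,D\chi]$ has a regular singular point at $s=0$, with exponents $0,0,-k$, and its coefficients are polynomials in $s^2$. No two exponents differ by a nonzero even integer. By Frobenius' method, it has a basis of solutions $[\omega_i,\chi_i,D\chi_i]$, $i=1,2,3$, of the form
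$$
\Psi(s^2)[0,1,0],\qquad\Psi(s^2)[s^{-k},0,0],\qquad\Psi(s^2)[m/k,\log s,1],
$$
where $\Psi$ is an entire matrix function with $\Psi(0)=I$. Let $L_i=\int_0^s\omega_is\,ds$ and $Q_i=\int_0^s\chi_is\,ds$. Let $\mathcal W(s_1,s_2)$ be the determinant of the three conditions (\ref{bc}) in this basis. As $s_1\to0$, its only unbounded entry is $\chi_3(s_1)$. Hence
\begin{equation}\label{det}
\lim_{s_1\to0}\frac{\mathcal W(s_1,s_2)}{\log s_1}=d(s_2),\qquad d=\chi_1L_2-\chi_2L_1 .
\end{equation}

We show that $d$ changes sign. For $i=1,2$, integration of (\ref{ode}) from $0$ gives
$$
D\chi_i=Q_i-L_i,\qquad DL_i=\sigma L_i-2mQ_i+ms^2\chi_i,\qquad DQ_i=s^2\chi_i .
$$
So the minors $d$, $e=\chi_1Q_2-\chi_2Q_1$ and $h=L_1Q_2-L_2Q_1$ satisfy
$$
Dd=\sigma d-2me-h,\qquad De=-h,\qquad Dh=\sigma h-s^2(d-me).
$$
Write $d=s^\sigma\sum d_ns^{2n}$ and $e=s^\sigma\sum e_ns^{2n}$. These series are entire, with $d_0=1/\sigma$ and $e_0=0$. Eliminating $h$, we get for $n\ge1$
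$$
2nd_n=(2n+\sigma-2m)e_n,\qquad2n(2n+\sigma)e_n=d_{n-1}-me_{n-1},
$$
and therefore
$$
d_n-me_n=\frac{2(n+1)(1-m)-k}{2n}\,e_n .
$$
The last fraction is negative for $n=1$ and positive for $n\ge2$. Since $e_1>0$, it follows that $e_n<0$ and $d_n<0$ for all $n\ge2$. Thus $d$ is positive for small $s$ and negative for large $s$.

Choose $s'<s''$ with $d(s')>0>d(s'')$. By (\ref{det}) we can fix $s_1<s'$ so that $\mathcal W(s_1,s')$ and $\mathcal W(s_1,s'')$ have opposite signs. For small $\lambda>0$, use the basis of (\ref{ode}) with the same Cauchy data at $s_1$. The two signs persist by continuous dependence, so the determinant vanishes at some $s_2\in(s',s'')$. Since $\lambda=q/\mu_2$, this proves the lemma. \fin

\subsection{Exclusion of Nonradial Solutions}
Call a subset of $Y$ \emph{thin} if it lies in a countable union of zero sets of real analytic functions, each defined on an open ball and not identically zero. A thin set meets $Y_\infty$ in a meager subset of $Y_\infty$. Indeed, suppose that such a function vanishes on a nonempty open subset of $Y_\infty$. By analyticity along segments it vanishes at all points of $Y_\infty$ in its ball, and by density it vanishes identically.

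\begin{lemma}\label{L7}
Let $h$ be a real analytic map from an open subset of $Y\times\mathbb R^n$ to $\mathbb R^l$. If the projection of $h^{-1}(0)$ to $Y$ is not thin, there is an analytic map $t(y)$ on a ball of $Y$ with $h(y,t(y))=0$.
\end{lemma}
\textit{Proof.} Since $Y$ is separable, we may assume that the domain is a product of balls. The case $n=0$ and the case $h\equiv0$ are immediate. We proceed by induction on $n$, and choose a component $h_1$ and a point $t_0$ with $h_1(\cdot,t_0)\not\equiv0$. For $y$ outside a thin set we have $h_1(y,\cdot)\not\equiv0$. Then, at each zero $[y,t]$ of $h$, some derivative $\varphi=\partial_t^\gamma h_1$ satisfies $\varphi=0$ and $\partial_{t_i}\varphi\ne0$ for some $i$. By the implicit function theorem, these points lie on countably many analytic graphs over open subsets of $Y\times\mathbb R^{n-1}$. On one of the graphs, the zeros of $h$ have a projection which is not thin. Apply the induction hypothesis to that graph. \fin

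\begin{theorem}\label{T2}
Let the viscosities be arbitrary positive numbers, and let the domain and the boundary data be as in (\ref{ann}). The set of $y\in Y$ for which $\mathcal F(X)=y$ has a nonradial solution is thin.
\end{theorem}
\textit{Proof.} Suppose that it is not. Near each nonradial solution, Lyapunov-Schmidt reduction turns $\mathcal F(X)=y$ into an equation of the type in Lemma \ref{L7}. Countably many such neighborhoods cover the nonradial solutions. Hence there are a ball $O\subset Y$ and an analytic map $y\mapsto X(y)=[\psi,w]\notin\mathbb H_{\rm rad}$ with $\mathcal F(X(y))=y$ on $O$. A dot will denote the derivative in a direction $\dot y\in Y$. We write
$$
\{a,b\}=\nabla^\perp a\cdot\nabla b=(a_rb_\theta-a_\theta b_r)/r .
$$

\emph{Step 1: an adjoint state.} Let $\psi_n$ be the Fourier coefficients of $\psi$ in $\theta$. Let $S$ consist of $0$ and all $n\in\mathbb Z$ such that $\psi_n(y)\ne0$ for some $y\in O$. By analyticity, for $n\in S\setminus\{0\}$ this inequality holds on an open dense subset of $O$. Let $P$ be the projection onto the modes in $S$, and put $\mathbb H_S=\{[\xi,z]\in\mathbb H:P\xi=\xi\}$. Then $X(y)\in\mathbb H_S$.

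The restriction $\mathcal L(y):\mathbb H_S\to\mathbb H_S'$ of $\mathcal F'(X(y))$ is Fredholm of index zero. We shrink $O$ so that the dimension of its kernel is minimal, and hence constant. This dimension is positive, because for $y\in Y_\infty$ the kernel contains $\partial_\theta X(y)\ne0$. So there is an analytic, nowhere vanishing map $y\mapsto[\xi,z]\in\ker\mathcal L(y)^*$, after shrinking $O$ again. It satisfies
\begin{eqnarray}
\mu_1\Delta^2\xi+P\big(\Delta(\bu\cdot\nabla\xi)-2\mu_r\Delta z+\{\xi,\omega\}+\{w,z\}\big)&=&0,\label{A1}\\
\mu_2\Delta z+\bu\cdot\nabla z-4\mu_rz+2\mu_r\Delta\xi&=&0.\label{A2}
\end{eqnarray}
For $y\in Y_\infty$, the functions $\xi,z$ are smooth in $\Omega$ by elliptic regularity, since $P$ is bounded on the Sobolev spaces of every subannulus. As $\mathcal L(y)\dot X=\dot y$, every $\dot y\in Y$ annihilates $[\xi,z]$. Thus $\xi$ and $z$ have zero mean in $\theta$.

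\emph{Step 2: orthogonality relations.} We claim that
\begin{equation}\label{J}
J_k(r):=\int_0^{2\pi}z\,\partial_\theta^k\psi\,d\theta=0\qquad\mbox{for all }k\ge1,\ r\in(r_1,r_2),\ y\in O\cap Y_\infty .
\end{equation}
The radial component of $r\bu$ is $-q-\psi_\theta$. So the mean of (\ref{A2}) gives $J_1'=0$. Since $z=0$ on $\Gamma$, we get $J_1=0$.

Assume (\ref{J}) for some $k$, and fix $y\in O\cap Y_\infty$. If $\dot y\in Y_\infty$, then $t\mapsto\psi(y+t\dot y)$ is continuous in $C^\infty(\Omega)$ by interior estimates. We may therefore differentiate $J_k$, which gives
\begin{equation}\label{dJ}
\int_0^{2\pi}\big(\dot z\,\partial_\theta^k\psi+(-1)^k\dot\psi\,\partial_\theta^kz\big)\,d\theta=0 .
\end{equation}
The left side is continuous in $\dot y\in Y$, with values in $L^2_{\rm loc}(r_1,r_2)$. So (\ref{dJ}) holds for all $\dot y\in Y$.

Fix $r_0\in(r_1,r_2)$. Let $W(r)$ be continuous and piecewise affine, with $W(r_1)=W(r_2)=0$ and a single corner, at $r_0$. We choose $\dot y=\mathcal F'(0)[0,W]\in Y$ and put $\hat w=\dot w-W$. Differentiating $\mathcal F(X)=y$ and (\ref{A1})-(\ref{A2}), we obtain
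\begin{eqnarray}
\mu_2\Delta\hat w&=&\bu\cdot\nabla\hat w+\{\dot\psi,w\}+4\mu_r\hat w-2\mu_r\Delta\dot\psi-W'\psi_\theta/r,\label{V1}\\
\mu_1\Delta^2\dot\psi&=&2\mu_r\Delta\hat w+\bu\cdot\nabla\Delta\dot\psi+\{\dot\psi,\omega\},\label{V2}\\
\mu_1\Delta^2\dot\xi&=&-P\big(\Delta(\bu\cdot\nabla\dot\xi+\{\dot\psi,\xi\})-2\mu_r\Delta\dot z+\{\dot\xi,\omega\}+\{\xi,\Delta\dot\psi\}\big)\nonumber\\
&&-P\big(\{w,\dot z\}+\{\hat w,z\}\big)-W'Pz_\theta/r,\label{V3}\\
\mu_2\Delta\dot z&=&-\bu\cdot\nabla\dot z-\{\dot\psi,z\}+4\mu_r\dot z-2\mu_r\Delta\dot\xi.\label{V4}
\end{eqnarray}
We only need to count derivatives in $r$. Take an interval $I\Subset(r_1,r_2)$ around $r_0$, and for $l\in\mathbb Z$ let
$$
E^l=\bigcup_{n\ge0}H^l\big(I;H^{-n}(\mathbb R/2\pi\mathbb Z)\big).
$$
These spaces are preserved by $\partial_\theta$, by $P$ and by multiplication by smooth functions. Initially $\dot\psi,\dot\xi\in E^2$ and $\hat w,\dot z\in E^1$. Solve each equation for its highest derivative in $r$. Equations (\ref{V1}) and (\ref{V4}) give $\hat w,\dot z\in E^2$. Two applications of (\ref{V2}) then give $\dot\psi\in E^4$. Likewise (\ref{V3}) gives $\dot\xi\in E^4$, and then (\ref{V4}) gives $\dot z\in E^4$.

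Modulo $E^1$, equations (\ref{V1})-(\ref{V3}) and the second $r$-derivative of (\ref{V4}) now read
$$
\mu_2\partial_r^2\hat w\equiv-\frac{W'\psi_\theta}r,\quad\mu_1\partial_r^4\dot\psi\equiv2\mu_r\partial_r^2\hat w,\quad\mu_1\partial_r^4\dot\xi\equiv-\frac{W'Pz_\theta}r,\quad\mu_2\partial_r^4\dot z\equiv-2\mu_r\partial_r^4\dot\xi .
$$
With $c(r)=2\mu_r/(\mu_1\mu_2r)$, it follows that
$$
\partial_r^4\dot\psi\equiv-cW'\psi_\theta,\qquad\partial_r^4\dot z\equiv cW'Pz_\theta .
$$
Differentiate (\ref{dJ}) four times in $r$, and recall that $P\psi=\psi$. We find that
$$
cW'\int_0^{2\pi}\big(z_\theta\,\partial_\theta^k\psi-z\,\partial_\theta^{k+1}\psi\big)\,d\theta=-2cW'J_{k+1}
$$
belongs to $H^1(I)$. Since $W'$ jumps at $r_0$, this forces $J_{k+1}(r_0)=0$. As $r_0$ and $y$ were arbitrary, (\ref{J}) is proved.

\emph{Step 3: the adjoint state vanishes.} Let $y\in O$ be polynomial. The functions $\psi$, $\mu_1\omega-2\mu_rw$ and $w$ solve a semilinear analytic system whose principal part is the Laplacian. Smooth solutions of such a system are real analytic \cite{Morrey}. Hence $\tau\mapsto\int_0^{2\pi}z(r,\theta)\psi(r,\theta+\tau)\,d\theta$ is analytic, and by (\ref{J}) it is constant. This means that $\psi_n(r)\overline{z_n(r)}=0$ for all $r$ and all $n\ne0$. If $\psi_n\not\equiv0$, its zeros are isolated, and so $z_n\equiv0$.

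For each $n\in S\setminus\{0\}$ this applies to a dense set of $y\in O$. By continuity, and since $z$ has zero mean, $Pz=0$ on $O$. In particular $(\Delta\xi,z)=0$. Testing (\ref{A2}) with $z$ gives $\mu_2\|\nabla z\|^2+4\mu_r\|z\|^2=0$, so $z=0$. Then (\ref{A2}) gives $\Delta\xi=0$, and $\xi=0$ because $\nabla^\perp\xi\in{\bf V}$. This contradicts Step 1. \fin

\subsection{Data without Solutions}
\begin{theorem}\label{T3}
Let $\mu_r>\mu>0$, let $q$ satisfy (\ref{q}), and let $\mu_2\ge\mu_2^*(\mu,\mu_r,q)$. There is an annulus $\Omega$ in which problem (\ref{sys}), with $\bu_0=-qx/|x|^2$ and $w_0=0$, has the following properties.

(i) For $\bff={\bf 0}$ and $g=0$, the weak solutions contain a whole affine line, so they admit no a priori bound.

(ii) For all $[\bff,g]$ in a residual, and hence dense, subset of $Y_\infty$, there is no weak solution.
\end{theorem}
\textit{Proof.} Take the annulus of Lemma \ref{L6}. Assertion (i) follows from that lemma and (\ref{lin}). The operator $\mathcal F'(0):\mathbb H_{\rm rad}\to Y$ is Fredholm of index zero and is not injective. Its range therefore lies in a closed hyperplane, which is thin. By (\ref{lin}), there is no radial solution for $y$ outside this hyperplane. By Theorem \ref{T2}, there is no nonradial solution for $y$ outside another thin set. The union of the two sets is meager in $Y_\infty$, and Baire's theorem gives (ii). \fin

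\begin{remark}
In \cite{Silva,MOV} the density is a prescribed function $\eta$ of the stream function, and (\ref{sys}) is the case $\eta\equiv1$. By Theorem \ref{T3}, the Dirichlet problem in that formulation cannot be solvable for all viscosities and all $\eta$ under (\ref{flux}) alone. We have not extended Theorem \ref{T1} to nonconstant density. We also leave open the ranges $\mu_r\le\mu<\mu_2$ and, when $\mu_r>\mu$, $\mu<\mu_2<\mu_2^*$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AS} A. Agrachev, A. Sarychev, Navier-Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005), 108-152.
\bibitem{Ahmadi} G. Ahmadi, Self-similar solution of incompressible micropolar boundary layer flow over a semi-infinite plate, Int. J. Eng. Sci. 14 (1976), 639-646.
\bibitem{Amick} C. J. Amick, Existence of solutions to the nonhomogeneous steady Navier-Stokes equations, Indiana Univ. Math. J. 33 (1984), 817-830.
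\bibitem{dP} L. de Pascale, The Morse-Sard theorem in Sobolev spaces, Indiana Univ. Math. J. 50 (2001), 1371-1386.
\bibitem{DZ} B.-Q. Dong, Z. Zhang, Global regularity of the 2D micropolar fluid flows with zero angular viscosity, J. Differential Equations 249 (2010), 200-213.
\bibitem{Eringen} A. C. Eringen, Theory of micropolar fluids, J. Math. Mech. 16 (1966), 1-18.
\bibitem{FT} C. Foias, R. Temam, Structure of the set of stationary solutions of the Navier-Stokes equations, Comm. Pure Appl. Math. 30 (1977), 149-164.
\bibitem{Galdi} G. P. Galdi, On the Leray-Hopf extension condition for the steady-state Navier-Stokes problem in multiply-connected bounded domains, arXiv:1310.2787.
\bibitem{GY} G. P. Galdi, T. Yamamoto, Existence theorems for the steady-state Navier-Stokes equations with nonhomogeneous slip boundary conditions in two-dimensional multiply-connected bounded domains, arXiv:2403.00164.
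\bibitem{KPR} M. V. Korobkov, K. Pileckas, R. Russo, Solution of Leray's problem for stationary Navier-Stokes equations in plane and axially symmetric spatial domains, Ann. of Math. 181 (2015), 769-807.
\bibitem{Leray} J. Leray, \'Etude de diverses \'equations int\'egrales non lin\'eaires et de quelques probl\`emes que pose l'hydrodynamique, J. Math. Pures Appl. 12 (1933), 1-82.
\bibitem{Luk} G. \L ukaszewicz, Micropolar Fluids: Theory and Applications, Birkh\"auser, Boston, 1999.
\bibitem{LRS} G. \L ukaszewicz, M. A. Rojas-Medar, M. M. Santos, Stationary micropolar fluid flows with boundary data in $L^2$, research report, IMECC-UNICAMP, 2000.
\bibitem{MOV} E. Mallea-Zepeda, E. Ortega-Torres, \'E. J. Villamizar-Roa, An optimal control problem for the steady nonhomogeneous asymmetric fluids, arXiv:1706.03290.
\bibitem{MM} J. Mal\'y, O. Martio, Lusin's condition (N) and mappings of the class $W^{1,n}$, J. Reine Angew. Math. 458 (1995), 19-36.
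\bibitem{Morrey} C. B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations I, Amer. J. Math. 80 (1958), 198-218.
\bibitem{SSSZ} G. Seregin, L. Silvestre, V. \v Sver\'ak, A. Zlato\v s, On divergence-free drifts, J. Differential Equations 252 (2012), 505-540.
\bibitem{Stamp} G. Stampacchia, Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus, Ann. Inst. Fourier 15 (1965), 189-257.
\bibitem{Takeshita} A. Takeshita, A remark on Leray's inequality, Pacific J. Math. 157 (1993), 151-158.
\bibitem{Silva} F. Vitoriano e Silva, On the steady viscous flow of a nonhomogeneous asymmetric fluid, arXiv:1108.0397.
\bibitem{Zhang} Z. Zhang, Leray's problem for the stationary Navier-Stokes equations with low-regularity data in planar and three-dimensional axisymmetric Lipschitz domains, arXiv:2611.29707.
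\end{thebibliography}
\end{document}
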